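# A Short Proof for Dynamic Non-monotone Submodular Maximization under a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem et al. (ICML 2026) turn any offline $\alpha$-approximation for non-monotone submodular maximization under a cardinality constraint $k$ into a fully dynamic $(\frac{\alpha}{1+\alpha}-\epsilon)$-approximation. We give a short, self-contained proof of this theorem. Each element keeps one random priority while it is active, and the algorithm maintains the greedy outcome in priority order. A single symmetry argument then bounds the cost of both insertions and deletions. Every update uses $O(\epsilon^{-3}k\log k\log(k/\epsilon))$ queries in expectation, plus one offline call on at most $k/\epsilon$ elements. The original bound allows $O(\epsilon^{-1}\log k)$ offline calls.

## 1. Introduction

Submodular functions model diminishing returns in tasks such as summarization and recommendation. Objectives that penalize redundancy are often non-monotone. In the *fully dynamic setting*, elements are inserted and deleted, and a good set of at most $k$ active elements must be available after every update.

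Chen & Peng (2022) asked whether the dynamic results for monotone functions extend to non-monotone ones. Banihashem et al. (2023; 2025) obtained the ratios $0.125-\epsilon$ and $0.171-\epsilon$. Banihashem et al. (2026, Theorem 4) then reached $\frac{\alpha}{1+\alpha}-\epsilon$, which matches the streaming ratio of Alaluf et al. (2022).

Their proof has two parts, and each imports its main step. For the approximation ratio, they show that their data structure simulates the streaming algorithm, and they cite its analysis. That analysis uses the multilinear extension and rounding, although a combinatorial argument of Kuhnle (2020) can replace it. For the query bound, they need a *uniform invariant*: given the earlier levels, the element selected at each level is uniform among its candidates. Their updates flip coins and reshuffle, so this invariant must be shown to survive each operation. They cite Lemmas 49, 56 and 64 of Banihashem et al. (2024) for this.

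The simplest earlier route we know is therefore their proof with Kuhnle's argument substituted. In this paper, we obtain the same guarantees from a simpler variant of the algorithm, and we remove three parts of that route.

- **Preserving the uniform invariant.** Our data structure is a deterministic function of the active elements and their priorities. No distribution has to be tracked through the updates.
- **Separate treatment of insertions and deletions.** One procedure handles both, and one calculation bounds its cost (Lemma 7).
- **Simulating a stream with a correct guess of the optimum.** We prove one inequality directly for the stored sets (Lemma 5). Stored values identify a run to which it applies, so one offline call suffices.

The proof of the main theorem uses no outside result.

### 1.1. Related Work

In the streaming model, geometrically spaced thresholds were used by Badanidiyuru et al. (2014). Kazemi et al. (2019) used the best value found so far to decide which thresholds matter. Keeping several disjoint threshold solutions and running an offline algorithm on their union is due to Alaluf et al. (2022) and Kuhnle (2020). The calculation in our Lemma 5 is Kuhnle's, condensed and stated for a threshold that does not refer to the optimum. Its averaging step is a special case of Lemma 2.2 of Buchbinder et al. (2014).

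Dynamic submodular maximization began with Lattanzi et al. (2020) and Monemizadeh (2020). The former restrict each element to a short window of thresholds, as we do. From Banihashem et al. (2024) we take the nested candidate sets, the binary search over them, and the idea that a rebuild involving $|R|$ elements should have probability $1/|R|$.

Maintaining the greedy outcome of one fixed random order is a known technique for dynamic maximal independent set (Censor-Hillel et al., 2016; Behnezhad et al., 2019; Chechik & Zhang, 2019). Our simplification comes mainly from applying it to these candidate sets.

### 1.2. Preliminaries

**Definition 1** (Submodular function). *A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq V$.*

Write $f(B\mid A)=f(A\cup B)-f(A)$, and abbreviate $\{e\}$ to $e$. Submodularity gives $f(e\mid B)\le f(e\mid A)$ for $A\subseteq B$ and $e\notin B$. With non-negativity, it also gives subadditivity: $f(A\cup B)\le f(A)+f(B)$. We do not assume $f(\emptyset)=0$.

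**Definition 2** (Dynamic problem). *For $U\subseteq V$, let $OPT(U)=\max\{f(S):S\subseteq U,\ |S|\le k\}$. Starting from the empty set, each update inserts or deletes one element. Let $V_t$ be the active set after $t$ updates, and let $OPT_t=OPT(V_t)$. After update $t$, the algorithm must output a subset of $V_t$ of size at most $k$.*

**Definition 3** (Query complexity). *The query complexity of an update is the number of evaluations of $f$ made while processing it.*

As in Banihashem et al. (2026), the adversary is oblivious: the updates are fixed before any random choice is made. Our expected bounds hold for each update, without amortization.

## 2. Dynamic Algorithm

**Setting.** Given $U$, the algorithm OfflineAlg returns a subset of $U$ of size at most $k$ and expected value at least $\alpha\cdot OPT(U)$, where $0<\alpha\le1$. It makes at most $g(|U|,k)$ queries, where $g$ is non-decreasing. Each call uses fresh randomness.

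We assume $k\ge2$, since for $k=1$ one query per insertion solves the problem exactly. We also assume $\epsilon\le\frac12$, since otherwise the empty set meets the guarantee. Put $p=\lfloor1/\epsilon\rfloor\ge2$.

Each inserted element receives an independent uniform *priority* in $[0,1]$, which it keeps until it is deleted. We order elements by increasing priority. Only this order matters, so one may equivalently insert each new element at a uniformly random position in a list.

**Parallel Runs.** There is one run for each threshold $\theta=(1+\epsilon/2)^i$, $i\in\mathbb Z$. Its ground set is
$$W=\{e\in V_t:\ \theta\le f(e)\le k\theta\}.$$
Each element belongs to $O(\epsilon^{-1}\log k)$ runs. Only the finitely many runs with $W\neq\emptyset$ are stored.

**Structure of Levels.** Fix a run. We build a sequence $P$ of distinct elements, split into disjoint *solutions* $S_1,\dots,S_p$, all initially empty. An element $e\notin P$ is *suitable for $P$* if, for some $j$,
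$$|S_j|<k\quad\text{and}\quad f(e\mid S_j)\ge\theta .$$
Only a suitable element may be appended to $P$, and it joins $S_j$ for the least such $j$. All sequences below are built by this rule. A sequence thus determines its solutions and has length at most $pk$. A suitability test costs at most $2p$ queries.

Along a sequence, solutions grow and marginal gains shrink. Hence:

> **(A)** An element suitable for $P$ is suitable for every prefix of $P$.

To *scan* a set is to visit its elements in priority order, appending each one that is suitable for the current sequence. Let $G$ be the result of scanning $W$ from the empty sequence. For any sequence $P$, let
$$R(P)=\{e\in W:\ e\text{ is suitable for }P\}.$$
The run stores $G$, its split into solutions, and the *level* $R(P)$ of every prefix $P$ of $G$, including the empty prefix.

**Construction of Levels.** By (A), the levels are nested. Binary search therefore finds all levels containing a given element with $O(\log(pk))$ tests. We also have:

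> **(B)** If $P$ is a prefix of $G$, then all elements of $R(P)$ come after all members of $P$, and $G$ is obtained from $P$ by scanning $R(P)$ alone.

Indeed, if an element of $R(P)$ came before the last member of $P$, then by (A) the scan would have put it in $P$. Also by (A), no element outside $R(P)$ can be appended after $P$. This proves (B). In particular, if $R(P)\ne\emptyset$, its earliest element is the next member of $G$. Hence $R(G)=\emptyset$.

**Updates.** A run handles the insertion or deletion of $v$ as follows.

---
**Algorithm 1** Update$(v)$

1. Let $P$ be the prefix of $G$ formed by the members that come strictly before $v$.
2. For an insertion, add $v$ to $W$ and, by binary search, to its levels. For a deletion, remove $v$ from $W$ and from all levels.
3. If $v$ is suitable for $P$, *rebuild*: reset $G$ to $P$ and extend it by scanning $R(P)$. Then recompute the levels after $P$ with one binary search for each element of $R(P)$.
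---

To verify this procedure, compare the scans with and without $v$. Both hold $P$ when they reach the position of $v$. If $v$ is not suitable for $P$, they continue identically, so $G$ is unchanged and Step 2 corrects all levels. Otherwise, $P$ is still a prefix of the new $G$, and Step 2 corrects the levels up to and including $R(P)$. By (A) and (B), Step 3 computes the rest.

**Output.** The full algorithm stores $f(\emptyset)$ and combines the runs as follows.

---
**Algorithm 2** GlobalUpdate$(v)$

1. For an insertion, draw the priority of $v$, and query and store $f(v)$.
2. In each run with $\theta\le f(v)\le k\theta$, call Update$(v)$. Then query and store the values of its $p$ solutions.
3. Let $C$ be the best set among $\emptyset$, the active singletons, and the solutions of all runs. Let $L=f(C)$. If $L=0$, return $\emptyset$.
4. Take the run with $L<k\theta\le(1+\epsilon/2)L$. Let $U$ be the union of its solutions, which is empty if the run is not stored.
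5. Return the better of $C$ and OfflineAlg$(U)$.
---

## 3. Analysis

The main theorem combines Theorems 6 and 8 below.

**Theorem 4.** *After every update $t$, Algorithm 2 returns a feasible set of expected value at least $(\frac{\alpha}{1+\alpha}-\epsilon)OPT_t$. The expected query complexity of every update is at most*
$$O\big(\epsilon^{-3}k\log k\,\log(k/\epsilon)\big)+g(k/\epsilon,k).$$

Theorem 4 of Banihashem et al. (2026) gives the same ratio with $O\big(\epsilon^{-1}\log k\,(\epsilon^{-3}k\log(k/\epsilon)+g(k/\epsilon,k))\big)$ queries. Their Theorem 14 has $\epsilon^{-2}$ in place of the inner $\epsilon^{-3}$. Our bound implies both.

Their two numerical results also follow. The Random Greedy algorithm of Buchbinder et al. (2014) has $\alpha=1/e$ and $g(n,k)=O(nk)$. It gives the ratio $0.268-\epsilon$ with $O(\epsilon^{-3}k\log k\log(k/\epsilon)+\epsilon^{-1}k^2)$ expected queries, which covers their $0.262$ result. The polynomial-time algorithm of Buchbinder & Feldman (2019) has $\alpha=0.385$. It gives $0.2779-\epsilon$ with $\mathrm{poly}(k,\epsilon^{-1})$ expected queries.

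**Approximation Guarantee.** Fix a time $t$. This part holds for every choice of distinct priorities.

**Lemma 5.** *Consider a run with $k\theta>L$. Let $S_1,\dots,S_p$ be its solutions and $U$ their union. Then*
$$(1-1/p)\,OPT_t\le OPT(U)+k\theta .$$

*Proof.* Every element of $S_j$ added at least $\theta$ to its value. Thus $\theta|S_j|\le f(S_j)\le L<k\theta$, so $|S_j|<k$. We claim that
$$f(e\mid S_j)<\theta\qquad\text{for all } e\in V_t\setminus U\text{ and all }j. \tag{1}$$
For $e\in W$, this holds because $R(G)=\emptyset$. For $e\notin W$, the bound $f(e)\le L<k\theta$ forces $f(e)<\theta$, and $f(e\mid S_j)\le f(e)$ by subadditivity.

Let $O$ be an optimal set at time $t$. Put $A=O\cap U$ and $r=|O\setminus U|$, so that $|A|+r\le k$. For each $j$,
$$f(A\cup S_j)\le OPT(U)+(k-r)\theta. \tag{2}$$
If $|S_j|\le r$, this holds because $A\cup S_j$ is a feasible subset of $U$. Otherwise, let $B$ consist of the last $r$ elements added to $S_j$. Then $f(A\cup B)\le OPT(U)$ and $f(S_j\setminus B)\le f(S_j)-r\theta\le(k-r)\theta$. Subadditivity gives (2).

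By (1) and submodularity, adding the $r$ elements of $O\setminus U$ to $A\cup S_j$ gains at most $r\theta$. Hence $f(O\cup S_j)\le OPT(U)+k\theta$ for every $j$. Since the solutions are disjoint, submodularity and non-negativity give
$$\sum_{j=1}^p f(S_j\mid O)\ \ge\ f(U\mid O)\ \ge\ -f(O).$$
Therefore some $j$ has $f(O\cup S_j)\ge(1-1/p)f(O)$. ∎

**Theorem 6.** *The output at time $t$ has expected value at least $(\frac{\alpha}{1+\alpha}-\epsilon)OPT_t$.*

*Proof.* If $L=0$, then $OPT_t=0$ by subadditivity. Otherwise, let $M$ be the expected value of the output, given the priorities. Then $M\ge L$ and $M\ge\alpha\cdot OPT(U)$. Apply Lemma 5 to the run chosen in Step 4. Since $L\le OPT_t$,
$$\Big(1-\frac1p\Big)OPT_t\ \le\ \frac M\alpha+\Big(1+\frac\epsilon2\Big)L\ \le\ \frac{1+\alpha}{\alpha}M+\frac\epsilon2\,OPT_t .$$
From $1/\epsilon<p+1\le3p/2$ we get $1/p\le3\epsilon/2$. Thus $M\ge\frac{\alpha}{1+\alpha}(1-2\epsilon)OPT_t$, which suffices because $\frac{\alpha}{1+\alpha}\le\frac12$. ∎

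**Query Complexity.** The next lemma is the only place where the randomness of the priorities is used.

**Lemma 7.** *Fix an update of an element $v$ and a run that handles it. Let $X$ be the number of elements scanned in the rebuild, with $X=0$ if there is no rebuild. Then $\mathbb E[X]\le pk$.*

*Proof.* In this proof, $W$, $G$ and $R(\cdot)$ refer to the state in which $v$ is present, that is, after an insertion or before a deletion. The update sequence determines $W$, so the elements of $W$ are in uniformly random order.

Fix a sequence $Q$ of elements of $W$ with $v\in R(Q)$. The set $R(Q)$ does not depend on the priorities. Write $Q\preceq G$ for the event that $Q$ is a prefix of $G$, and write $Qv$ for $Q$ followed by $v$.

If $Q\preceq G$, then by (B) all of $R(Q)$ comes after $Q$. Swapping the priorities of two elements of $R(Q)$ leaves the part of the scan that produced $Q$ unchanged, so it preserves this event. Given the event, each element of $R(Q)$ is therefore equally likely to be the earliest, and hence to be the next member of $G$. Thus
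$$\Pr[Qv\preceq G]=\frac{\Pr[Q\preceq G]}{|R(Q)|}.$$

A rebuild from $Q$ occurs exactly when $Qv\preceq G$, and it scans at most $|R(Q)|$ elements. Summing over all $Q$ with $v\in R(Q)$ gives
$$\mathbb E[X]\ \le\ \sum_Q|R(Q)|\,\Pr[Qv\preceq G]\ =\ \sum_Q\Pr[Q\preceq G]\ \le\ pk .$$
The last step holds because $G$ always has at most $pk$ prefixes with a non-empty level. ∎

**Theorem 8.** *Every update makes at most $O(\epsilon^{-3}k\log k\log(k/\epsilon))+g(k/\epsilon,k)$ queries in expectation.*

*Proof.* In one run, Algorithm 1 makes $O((1+X)\log(pk))$ suitability tests, each costing $O(p)$ queries. Evaluating the solutions costs $p$ more queries. By Lemma 7, the expected total is $O(p^2k\log(pk))$. The update affects a fixed set of $O(\epsilon^{-1}\log k)$ runs, and $p\le1/\epsilon$, which gives the first term.

Steps 3 and 4 of Algorithm 2 use only stored values. What remains is the query for $f(v)$, one offline call on $|U|\le pk\le k/\epsilon$ elements, and one query to evaluate its output. ∎

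## Impact Statement

This work simplifies the proof of a known theoretical guarantee. We foresee no societal effects beyond those of the original result.

## References

Alaluf, N., Ene, A., Feldman, M., Nguyen, H. L., and Suh, A. An optimal streaming algorithm for submodular maximization with a cardinality constraint. *Mathematics of Operations Research*, 2022. arXiv:1911.12959.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. *KDD*, 2014.

Banihashem, K., Biabani, L., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Dynamic non-monotone submodular maximization. *NeurIPS*, 2023.

Banihashem, K., Biabani, L., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Dynamic algorithms for matroid submodular maximization. *SODA*, 2024. arXiv:2306.00959.

Banihashem, K., et al. *NeurIPS*, 2025. Cited as reported in Banihashem et al. (2026).

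Banihashem, K., Goudarzi, S., Hajiaghayi, M., Jabbarzade, P., and Monemizadeh, M. Improved dynamic algorithm for non-monotone submodular maximization under cardinality constraint. *ICML*, 2026.

Behnezhad, S., Derakhshan, M., Hajiaghayi, M., Stein, C., and Sudan, M. Fully dynamic maximal independent set with polylogarithmic update time. *FOCS*, 2019.

Buchbinder, N. and Feldman, M. Constrained submodular maximization via a nonsymmetric technique. *Mathematics of Operations Research*, 2019.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. *SODA*, 2014.

Censor-Hillel, K., Haramaty, E., and Karnin, Z. Optimal dynamic distributed MIS. *PODC*, 2016.

Chechik, S. and Zhang, T. Fully dynamic maximal independent set in expected poly-log update time. *FOCS*, 2019.

Chen, X. and Peng, B. On the complexity of dynamic submodular maximization. *STOC*, 2022.

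Kazemi, E., Mitrovic, M., Zadimoghaddam, M., Lattanzi, S., and Karbasi, A. Submodular streaming in all its glory: Tight approximation, minimum memory and low adaptive complexity. *ICML*, 2019.

Kuhnle, A. Simultaneous sieves: A deterministic streaming algorithm for non-monotone submodular maximization. arXiv:2010.14367, 2020.

Lattanzi, S., Mitrović, S., Norouzi-Fard, A., Tarnawski, J., and Zadimoghaddam, M. Fully dynamic algorithm for constrained submodular optimization. *NeurIPS*, 2020.

Monemizadeh, M. Dynamic submodular maximization. *NeurIPS*, 2020.
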